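\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\CM}{\mathcal H}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}

\begin{document}

\title[Snapshots of nonlinear fractional equations]{Efficient drift estimation and a sharp identifiability threshold for nonlinear stochastic evolution equations with fractional noise observed at finitely many times}
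\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A nonlinear parabolic equation on the torus of dimension $d\le3$, such as the Navier--Stokes system, is driven by an additive fractional noise with Hurst index $H\in(0,1)$ and observed at $n$ fixed times. The law of these snapshots is shown to be equivalent to the law of an explicit conditionally Gaussian autoregression in the index of the Fourier coordinates. Two results follow. First, K\v r\'i\v z's weighted minimum-contrast estimator of the viscosity, which ignores the nonlinearity, is strongly consistent, asymptotically normal and asymptotically efficient in space, for all $H$ and $n$. Second, the snapshot laws of two equations with the same viscosity are either equivalent or mutually singular. They are singular exactly when $d=3$, $n\ge2$, $H\ge7/8$ and the transport symbols differ by a term that depends on the solution. In particular, two snapshots determine the advection coefficient of the three-dimensional Navier--Stokes system if and only if $H\ge7/8$.
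\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the spectral approach to inference for stochastic partial differential equations (SPDEs). The first $N$ Fourier coordinates of the solution are observed and $N$ tends to infinity (space asymptotics); see the survey \cite{C18}. We ask what can be learned in this way when the equation is nonlinear, the noise is a fractional Brownian motion (fBm), and the solution is seen only at finitely many times. The known results fall into three groups:
\begin{itemize}
\item Linear diagonalizable equations. The maximum likelihood estimator was studied for Wiener noise in \cite{HR} (continuous time) and \cite{PR} (discrete time), and for $H\ge1/2$ in \cite{CLP}. A pathwise least squares estimator for fractional noise is given in \cite{KS}.
\item Nonlinear equations with Wiener noise, observed continuously in time. The first work is \cite{CGH}, on the two-dimensional Navier--Stokes system. It was followed by \cite{PS} and, for local measurements, \cite{ACP}.
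\item One-dimensional semilinear equations with Wiener noise, observed at a fixed time. Here the estimators are spatial power variations \cite{PT,CKP}.
\end{itemize}

Our starting point is the weighted minimum-contrast estimator (weighted MCE) of K\v r\'i\v z \cite{K19}. It uses self-similarity to bring all coordinates to a common scale. For linear diagonalizable equations it converges at the rate $N^{-1/2}$, for every $H$ and even from one snapshot. K\v r\'i\v z conjectured that this rate cannot be improved when $H\ne1/2$. His analysis rests on the coordinates being independent and Gaussian. A nonlinearity destroys both properties, and with fractional noise there is no Markov property to replace them. The nonlinear case with fractional noise is listed as open in \cite[Section 2.1.3]{C18}, there for the likelihood estimator.

We treat equations on $\mathbb T^d$, $d\le3$, whose nonlinearity is a symmetric transport term plus a reaction term. For every $H\in(0,1)$ and every number $n$ of snapshots we prove the following.
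\begin{itemize}
\item The law of the snapshots is equivalent to that of an explicit conditionally Gaussian autoregression in the coordinate index (Theorem \ref{thm:law}).
\item The weighted MCE of the viscosity $\alpha$ is strongly consistent and satisfies $\sqrt N(\alpha_N^*-\alpha)\to\mathcal N(0,\alpha^2/(2nH^2))$. No estimator has a smaller asymptotic risk, even one that knows the nonlinearity and the initial condition (Theorems \ref{thm:AN} and \ref{thm:eff}). So in this class the conjectured optimality holds, with the exact constant.
\item Two equations with the same viscosity give equivalent laws, unless $d=3$, $n\ge2$, $H\ge7/8$ and their transport symbols differ by a term that depends on the solution. In that case the laws are mutually singular (Theorem \ref{thm:dich}).
\end{itemize}

The singular regime is an effect of long memory and has no counterpart for Wiener noise. At frequency $\xi$, transport is a perturbation of relative size $|\xi|^{-1}$, which is not square summable when $d\ge2$. On one snapshot it acts, to leading order, as a rotation, and a Gaussian law does not detect a rotation. Two snapshots, however, are rotated by different amounts, and their correlation decays only like $|\xi|^{4H-4}$. What remains has size $|\xi|^{4H-5}$. In dimension three this is square summable exactly when $H<7/8$.

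The closest probabilistic result is due to Coe, Hairer and Tolomeo \cite{CHT}. For the two-dimensional Navier--Stokes system with Wiener noise they prove that the fixed-time law is equivalent to the Gaussian one. The idea that skew-symmetry of transport produces the decisive cancellation is theirs. They use an auxiliary Markov process with a Gaussian invariant measure, which is not available here. We construct instead a measure-preserving rotation of the noise that is adapted to frequency rather than to time.

The results have the following limitations. As in \cite{K19}, $H$ and the noise intensities are known. The noise is regular enough for the solution to be $C^1$ in space, and the coefficients are polynomial in the solution. If the equation can blow up, all laws are conditioned on survival up to the last observation. The restriction $d\le3$ is necessary (Remark \ref{rem:d4}).

Section \ref{sec:setting} fixes the setting. Section \ref{sec:law} identifies the law of the observations. The viscosity is estimated in Section \ref{sec:est}, and the nonlinearity is studied in Section \ref{sec:ident}. Section \ref{sec:comp} compares the results with earlier work. Three technical lemmas are proved in the Appendix.

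\section{Initial setting}\label{sec:setting}

Let $\mathbb T^d=(\R/2\pi\mathbb Z)^d$ with $d\le3$. We work in one of two settings:
\begin{itemize}
\item[(a)] $\V=L^2(\mathbb T^d;\R^m)$ and $A=\Delta-I$;
\item[(b)] $m=d\ge2$, $\V$ consists of the divergence-free fields in $L^2$ with mean zero, and $A=\Delta$.
\end{itemize}
The orthogonal projection $\Pi$ onto $\V$ has symbol $\Pi(\xi)=I$ in case (a) and $\Pi(\xi)=I-\xi\xi^\top/|\xi|^2$ in case (b). Put $\Lambda=(-A)^{1/2}$, and let $\V^\sigma$ be the Sobolev space with norm $|v|_\sigma=|\Lambda^\sigma v|_{\V}$. Fix an orthonormal basis $\{e_k\}$ of $\V$ made of functions $c\cos(\xi\cdot y)$ and $c\sin(\xi\cdot y)$, with $c\in\R^m$ and $\xi\in\mathbb Z^d$. Order it so that $Ae_k=-\theta_ke_k$ with $\theta_k$ nondecreasing. Then $\theta_k\asymp k^{2/d}$.

Consider the equation
\begin{equation}\label{eq:spde}
dX(t)=\bigl(\alpha AX(t)+F(X(t))\bigr)dt+\Lambda^{-\gamma}dB^H(t),\qquad X(0)=X_0,
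\end{equation}
where $\alpha>0$ and $B^H$ is a two-sided cylindrical fBm on $\V$. We assume throughout:
\begin{itemize}
\item[(A1)] $F(v)=\Pi\bigl(\sum_{i=1}^da_i(\cdot,v)\partial_iv+f(\cdot,v)\bigr)$. The $a_i(y,v)$ are \emph{symmetric} $m\times m$ matrices, and $a_i$ and $f$ are polynomials in $v\in\R^m$ with coefficients smooth in $y\in\mathbb T^d$.
\item[(A2)] $\kappa:=\gamma+2H>d+1$, and $X_0\in\V^s$ is deterministic, where $s$ is fixed with
\[
\max\bigl\{1+\tfrac d2,\ \kappa-\tfrac d2-\tfrac1{10}\bigr\}<s<\kappa-\tfrac d2 .
\]
\end{itemize}
With this choice the Sobolev spaces of orders $s$ and $s-1$ are algebras, and
\begin{equation}\label{eq:sob}
\sum_\xi(1+|\xi|)|\hat b(\xi)|\lesssim|b|_s,\qquad \sum_\xi|\hat b(\xi)|\lesssim|b|_{s-1},\qquad \V^{s+8/5}\subset\V^\kappa .
\end{equation}

Let $Z$ be the stationary solution of the linear equation ($F=0$). Its coordinates are independent fractional Ornstein--Uhlenbeck processes. By self-similarity (see \cite{K19}), the covariance operator of $Z(t+t')$ and $Z(t')$ is
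\begin{equation}\label{eq:cov}
C(t)=c_H\,\alpha^{-2H}\Lambda^{-2\kappa}\rho(\alpha\Lambda^2t),\qquad c_H=H\Gamma(2H).
\end{equation}
Here $\rho$ is the correlation function of the stationary solution of $dz=-z\,dt+d\beta^H$. We need the following properties (cf.\ \cite{CKM}).

\begin{Lemma}\label{lem:rho}
We have $1-\rho(t)\lesssim|t|^{2H}$ and $|\rho(t)-\rho(t')|\lesssim|t-t'|^H$. On $(0,\infty)$ the function $\rho$ is $C^2$ and $t\rho'(t)$ is bounded. As $t\to\infty$,
\[
c_H\rho(t)=H(2H-1)t^{2H-2}+O(t^{2H-4}),\qquad |t\rho'(t)|+|t^2\rho''(t)|=O(t^{2H-2}).
\]
\end{Lemma}

Write $S(t)=e^{\alpha At}$ and $\I g(t)=\int_0^tS(t-r)g(r)\,dr$. Fix observation times $0<t_1<\dots<t_n=T$.

\begin{Definition}
A solution of \eqref{eq:spde} on $[0,T]$ is a path $X\in C([0,T];\V^s)$ with
\begin{equation}\label{eq:mild}
X=Z+S(\cdot)(X_0-Z(0))+\I F(X).
\end{equation}
We denote by $Q_\alpha=Q_{\alpha,F}$ the law of $(X(t_1),\dots,X(t_n))$, conditioned on the existence of a solution on $[0,T]$.
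\end{Definition}

By Lemma \ref{lem:U} below, the solution is unique and exists with positive probability. If the equation is globally well posed, the conditioning has no effect.

The measure $Q_\alpha$ lives on $\X=\X^s$, where $\X^\sigma=(\V^\sigma)^n$. For $x=(x^1,\dots,x^n)\in\X$ we write $x_k=(\langle x^p,e_k\rangle)_{p\le n}\in\R^n$, and we regard $\X$ as a subset of $(\R^n)^{\mathbb N}$. The statistician observes $x_1,\dots,x_N$.

Let $\nu$ be the law of $(Z(t_1),\dots,Z(t_n))$. Its covariance is $\Sigma=C(0)G$, where $G_{pq}=\rho(\alpha\Lambda^2(t_p-t_q))$. The operators $\Sigma$ and $G$ act on $x_k$ by $n\times n$ matrices $\Sigma_k$ and $G_k$. Each $G_k$ is positive definite, because the process has a spectral density, and $G_k\to I$. Hence $G^{-1}$ is bounded. The Cameron--Martin space of $\nu$ is therefore $\K=\X^\kappa$, with $\langle x,x'\rangle_\K=\langle x,\Sigma^{-1}x'\rangle$.

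\begin{Example}\label{ex:NS}
The Navier--Stokes nonlinearity $F(v)=-\beta\,\Pi(v\cdot\nabla v)$ corresponds to case (b) with $a_i(v)=-\beta v_iI$ and $f=0$. Case (a) contains the Burgers equation, scalar viscous conservation laws and reaction--diffusion equations with polynomial nonlinearities. It also contains linear advection--diffusion equations with variable coefficients, which are not diagonalizable.
\end{Example}

\section{The law of the observations}\label{sec:law}

\subsection{Preliminaries}

Let $E^\sigma$ be the closure of the smooth paths on $[0,T]$ with finitely many nonzero coordinates in the norm
\[
\|z\|_\sigma=\sup_t|z(t)|_\sigma+\sup_{t\ne t'}\frac{|z(t)-z(t')|_{\sigma-H}}{|t-t'|^{H/2}} .
\]
Put $E=E^s$, a separable Banach space, and define $L:E\to\X$ by $Lz=(z(t_1),\dots,z(t_n))$. Let $\mathcal O$ be the set of $z\in E$ for which \eqref{eq:mild}, with $z$ in place of $Z$, has a solution $U(z)$. We also use the complexifications of all these spaces, without changing notation. This lets us obtain differentiability from bounds alone.

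\begin{Lemma}\label{lem:U}
\textup{(i)} The law $P$ of $Z$ is a Gaussian measure on $E$. Its Cameron--Martin space $\CM$ is dense in $E$, so $P$ has full support.

\textup{(ii)} The solution $U(z)$ is unique and belongs to $E$. The set $\mathcal O$ is open. Around each of its points there is a complex ball on which $U$ extends to a bounded holomorphic map into $E$, and on this ball
\begin{equation}\label{eq:lip}
\sup_t|U(z)(t)-U(z')(t)|_{s-1}\lesssim\sup_t|z(t)-z'(t)|_{s-1}.
\end{equation}

\textup{(iii)} The map $LU:\mathcal O\to\X$ is onto, and so is its derivative at every point.
\end{Lemma}

By the reproducing property, the adjoint of $L:\CM\to\K$ is
\begin{equation}\label{eq:Lstar}
(L^*x)(t)=\sum_qC(t-t_q)(\Sigma^{-1}x)^q ,
\end{equation}
and $LL^*=I$. By Lemma \ref{lem:rho}, $L^*$ is bounded from $\X^\sigma$ to $E^\sigma$ for every $\sigma$.

We use Ramer's theorem in the following form.

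\begin{Proposition}[Ramer \cite{R74}]\label{prop:ramer}
Let $\mathcal T=I+h$ be a homeomorphism between open sets $W_1,W_2\subset E$, where $h:W_1\to\CM$ is $C^1$. If $I+Dh(z)$ is invertible on $\CM$ for all $z\in W_1$, then $\mathcal T_*(P|_{W_1})\sim P|_{W_2}$.
\end{Proposition}

Here $\sim$ denotes equivalence of measures. Ramer requires $Dh|_\CM$ to be Hilbert--Schmidt and continuous in that norm. This holds automatically, since $\|B|_\CM\|_{HS}^2=\E|BZ|_\CM^2\lesssim\|B\|^2$ for every bounded $B:E\to\CM$.

\begin{Lemma}\label{lem:subm}
Let $W\subset E$ be open, let $r:W\to\K$ be $C^1$, and put $\Xi=L+r$. If $D\Xi(z):E\to\X$ is onto for every $z\in W$, then $\Xi(W)$ is open and $\Xi_*(P|_W)\sim\nu|_{\Xi(W)}$.
\end{Lemma}

\begin{proof}
By separability it suffices to prove the claim for some neighborhood $W_1$ of each $z_1\in W$.

The embedding $\CM\subset E$ is compact, so $Y=I+L^*Dr(z_1)$ is a Fredholm operator of index zero on $E$. Since $LY=D\Xi(z_1)$ is onto, $\operatorname{ran}Y+\ker L=E$. The space $\CM\cap\ker L=(I-L^*L)\CM$ is dense in $\ker L=(I-L^*L)E$, so it contains a finite-dimensional complement of $\operatorname{ran}Y$. Choose a bounded operator $Y'$ from $E$ into this complement that maps $\ker Y$ onto it. Then $Y+Y'$ is invertible.

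Put $\mathcal T(z)=z+L^*r(z)+Y'z$. Then $L\mathcal T=\Xi$, and $\mathcal T$ is a diffeomorphism of a neighborhood $W_1$ of $z_1$ onto an open set $W_2$. Its derivative is invertible on $\CM$, because it is invertible on $E$ and $D\mathcal T-I$ takes values in $\CM$. Proposition \ref{prop:ramer} gives $\Xi_*(P|_{W_1})\sim L_*(P|_{W_2})$.

Finally, $Z^\perp=(I-L^*L)Z$ is independent of $LZ$ and has support $\ker L$. So $L_*(P|_{W_2})$ has the $\nu$-density $x\mapsto\mathbb P(L^*x+Z^\perp\in W_2)$. This is positive exactly on the open set $L(W_2)=\Xi(W_1)$.
\end{proof}

\subsection{An autoregression in the coordinate index}

For $j\ge1$ let $\chi_j$ be the Fourier multiplier with symbol $(1-|\log_2|\xi|-j|)_+$. These symbols sum to $1$ on $|\xi|\ge2$. Let $\pi_j$ be the Fourier projection onto $|\xi|<2^{j-4}$. The pieces of Bony's paraproduct \cite{Bony} are the operators on $\V$
\[
T_j(v)=\Pi\sum_i\bigl(\pi_ja_i(\cdot,v)\bigr)\,\partial_i\chi_j .
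\]
Put $\A_j=\{2^{j-2}\le|\xi|\le2^{j+2}\}$. An operator \emph{lives on} $\A_j$ if it vanishes on the frequencies outside $\A_j$ and its values have frequencies in $\A_j$. This is the case for $T_j(v)$. We repeatedly use the following rule, in both scales $\X^\sigma$ and $E^\sigma$.
\begin{itemize}
\item[(S)] If $Y_j$ lives on $\A_j$ and has norm $O(2^{-jb})$ between spaces of the same index, then $\sum_jY_j$ converges absolutely as an operator that raises the index by any $b'<b$.
\end{itemize}

For an operator $B$ on $\V$ or $\V^n$ with entries (or $n\times n$ blocks) $B_{kl}$ in the basis $\{e_k\}$, let
\[
\|B\|_S=\sup_k\sum_l|B_{kl}|+\sup_l\sum_k|B_{kl}| .
\]
This norm is submultiplicative and dominates the operator norm. It is equivalent to the same expression in the complex Fourier basis. We write $O_S(\cdot)$ for bounds in it. Let $B^<$ and $B^=$ be the parts of $B$ with $l<k$ and $l=k$. Neither has a larger $\|\cdot\|_S$-norm than $B$. The symbol $\top$ denotes the transpose, without complex conjugation.

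\begin{Lemma}\label{lem:T}
Uniformly in $j$ and in complex $v,v'$ from a bounded subset of $\V^s$:
\begin{itemize}
\item[(i)] $\|T_j(v)\|_S\lesssim2^j$ and $\|T_j(v)-T_j(v')\|_S\lesssim2^j|v-v'|_{s-1}$;
\item[(ii)] $\|T_j(v)+T_j(v)^\top\|_S\lesssim1$, so in particular $\|T_j(v)^=\|_S\lesssim1$;
\item[(iii)] $\|[g(\Lambda^2),T_j(v)]\|_S\lesssim\sup_{\theta\asymp4^j}|\theta g'(\theta)|$ for every $g\in C^1(0,\infty)$;
\item[(iv)] $|F(v)-\sum_jT_j(v)v|_s\lesssim1$.
\end{itemize}
\end{Lemma}

For $x\in\X$ define operators on $\V^n$ by
\begin{equation}\label{eq:D}
D_j(x)_{pq}=\bigl(T_j(x^p)-T_j(x^q)\bigr)(\alpha\Lambda^2)^{-1}G_{pq},\qquad \M_j(x)=D_j(x)^<G^{-1},
\end{equation}
and put
\[
\M(x)=\sum_j\M_j(\pi_jx),\qquad \mu(x)=\M(x)x,\qquad \zeta(x)=x-\mu(x).
\]
The coordinate $\mu_k(x)$ is a polynomial in $x_1,\dots,x_{k-1}$. Hence $\zeta$ extends to a Borel bijection of $(\R^n)^{\mathbb N}$.

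\begin{Definition}
Let $\tilde\nu=\tilde\nu_{\alpha,F}$ be the image of $\nu$ under $\zeta^{-1}$. Under $\tilde\nu$, the conditional law of $x_k$ given $x_1,\dots,x_{k-1}$ is $\mathcal N(\mu_k(x),\Sigma_k)$.
\end{Definition}

\begin{Theorem}\label{thm:law}
For every $H\in(0,1)$ and $n\ge1$, the law $Q_{\alpha,F}$ is \textbf{equivalent} to the restriction of $\tilde\nu_{\alpha,F}$ to $\X$.
\end{Theorem}

The reference law depends neither on $f$ nor on $X_0$. If $n=1$, then $\mu=0$ and $\tilde\nu=\nu$.

By Lemma \ref{lem:T}(i), on bounded subsets of $\X$,
\begin{equation}\label{eq:M}
\|\M_j(x)\|_S\lesssim2^{-j},\qquad\|\M_j(x)-\M_j(x')\|_S\lesssim2^{-j}|x-x'|_{s-1}.
\end{equation}
By (S), $\mu$ is a continuous polynomial map from $\X$ to $\X^{s+b}$ for every $b<1$. So $D\mu(x)$ is compact on $\X$. It is also strictly triangular, which makes $I-D\mu(x)$ injective. Therefore
\begin{equation}\label{eq:Dzeta}
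D\zeta(x)\text{ is invertible on }\X\text{ for every }x\in\X .
\end{equation}

\subsection{The first-order correction of the covariance}

For $u\in E$ define $K_j=K_j(u):E\to\K$ by
\[
(K_jz)^p=\int_0^{t_p}S(t_p-r)\,T_j(u(r))\,z(r)\,dr .
\]
For real $u$, the adjoint of $K_j:\CM\to\K$ is
\[
(K_j^*x)(t)=\sum_q\int_0^{t_q}C(t-r)\,T_j(u(r))^\top S(t_q-r)(\Sigma^{-1}x)^q\,dr .
\]
For complex $u$ we take this formula as the definition. Both operators have finite rank and live on $\A_j$. By Lemmas \ref{lem:rho} and \ref{lem:T}(i), for $u,u'$ in a bounded subset of $E$ and as operators between $E^\sigma$ and $\X^\sigma$,
\begin{equation}\label{eq:K}
\|K_j\|+\|K_j^*\|\lesssim2^{-j},\qquad\|K_j(u)-K_j(u')\|\lesssim2^{-j}\sup_t|u(t)-u'(t)|_{s-1}.
\end{equation}
Put
\[
B_j=K_jL^*+LK_j^*,\qquad B_j^\flat=B_j^<+\tfrac12B_j^= .
\]
The next lemma shows that $B_j$ depends on the path $u$ only through its snapshots, up to a term that gains two derivatives.

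\begin{Lemma}\label{lem:key}
Uniformly for $u$ in a bounded subset of $E$,
\[
B_j(u)=D_j(Lu)G^{-1}+O_S(4^{-j}),\qquad B_j^\flat(u)=\M_j(Lu)+O_S(4^{-j}).
\]
\end{Lemma}

\begin{proof}
Write $T(r)=T_j(u(r))$. By \eqref{eq:Lstar}, $B_j=M\Sigma^{-1}$ with
\[
M_{pq}=\int_0^{t_p}S(t_p-r)T(r)C(r-t_q)\,dr+\int_0^{t_q}C(t_p-r)T(r)^\top S(t_q-r)\,dr .
\]
Consider the symbols of $S(\tau)$ and $C(t)$ as functions of the eigenvalue $\theta\asymp4^j$. The first one and its image under $\theta\partial_\theta$ are $O(e^{-c4^j\tau})$. The second one and its image under $\theta\partial_\theta$ are $O(4^{-j\kappa})$, uniformly in $t$. This follows from the self-similar form \eqref{eq:cov} and the boundedness of $t\rho'(t)$.

Replace $T(r)^\top$ by $-T(r)$ using Lemma \ref{lem:T}(ii), and move all multipliers to the right using Lemma \ref{lem:T}(iii). This gives
\begin{align*}
M_{pq}={}&\int_0^{t_p}T(r)S(t_p-r)C(r-t_q)\,dr\\
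&-\int_0^{t_q}T(r)S(t_q-r)C(r-t_p)\,dr+O_S(4^{-j(1+\kappa)}).
\end{align*}
If $p=q$, the two integrals cancel, in agreement with $D_j(Lu)_{pp}=0$.

Let $p\ne q$, and let $\delta$ be half of the smallest gap between $0,t_1,\dots,t_n$. In the first integral, the part with $r<t_p-\delta$ is $O_S(e^{-c4^j})$. For $t_p-\delta\le r\le t_p$ and $\lambda\asymp4^j$, Lemma \ref{lem:rho} gives
\[
|\rho(\lambda(r-t_q))|\lesssim4^{j(2H-2)},\qquad|\rho(\lambda(r-t_q))-\rho(\lambda(t_p-t_q))|\lesssim t_p-r .
\]
Also $\|T(r)-T(t_p)\|_S\lesssim2^j(t_p-r)^{H/2}$, by Lemma \ref{lem:T}(i) and the definition of $E$. Replace $T(r)$ by $T(t_p)$, and then $C(r-t_q)$ by $C(t_p-t_q)$. The total error is at most a constant times
\[
4^{-j\kappa}\,2^j\bigl(4^{j(2H-2)}4^{-j(1+H/2)}+4^{-2j}\bigr)=4^{-j\kappa}\bigl(2^{-j(5-3H)}+2^{-3j}\bigr)\lesssim4^{-j(1+\kappa)} .
\]
So the first integral equals $T(t_p)(\alpha\Lambda^2)^{-1}G_{pq}C(0)+O_S(4^{-j(1+\kappa)})$. The second is the same with $p$ and $q$ exchanged. Multiplying by $\Sigma^{-1}=C(0)^{-1}G^{-1}$ proves the first formula.

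The second formula follows because $G^{-1}$ is block diagonal and $D_j^==O_S(4^{-j})$ by Lemma \ref{lem:T}(ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}

\emph{Step 1: generators of rotations.} For real $u$ the operator $B_j$ is self-adjoint on $\K$. Since $\Sigma$ is block diagonal, the adjoint of $B_j^\flat$ is $B_j-B_j^\flat$. Put
\[
R_j=K_j-B_j^\flat L,\qquad R_j^*=K_j^*-L^*(B_j-B_j^\flat).
\]
Then $R_jL^*+LR_j^*=0$, so $LR_j^*$ is skew-adjoint on $\K$. Consequently the finite-rank operator
\[
\J_j(u)=L^*R_j-R_j^*L+L^*(LR_j^*)L:\ E\to\CM
\]
is skew-adjoint on $\CM$, and
\begin{equation}\label{eq:LJ}
L\J_j=R_j=K_j-B_j^\flat L .
\end{equation}
Thus for real $u$ the operator $e^{\J_j(u)}$ is bounded on $E$ and orthogonal on $\CM$, so it preserves $P$. For all complex $u$, $\J_j(u)$ lives on $\A_j$ and is a continuous polynomial in $u$. Its norm on each $E^\sigma$ is $O(2^{-j})$, uniformly for bounded $u$.

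\emph{Step 2: a rotation adapted to frequency.} Fix $z_0\in\mathcal O$, and let $\B_\varepsilon$ denote the complex ball of radius $\varepsilon$ about $z_0$. Choose $\varepsilon$ so that Lemma \ref{lem:U}(ii) holds on $\B_{4\varepsilon}$. Choose $J$ so large that $\|\pi_jz_0-z_0\|_s<\varepsilon$ for $j\ge J$. Then $\pi_j\B_{3\varepsilon}\subset\B_{4\varepsilon}$. For $j\ge J$ and $z\in E$ define
\[
u_j(z)=\begin{cases}U(\pi_jz)&\text{if }\pi_jz\in\B_{4\varepsilon},\\0&\text{otherwise,}\end{cases}
\qquad\Theta_j(z)=e^{\J_j(u_j(z))}z .
\]
The operator $\J_j(u_j(z))$ depends only on $\pi_jz$ and acts only on $(I-\pi_j)z$. These two parts are independent under $P$. Conditioning on $\pi_jz$ shows that $\Theta_j$ preserves $P$.

We have $\pi_j\Theta_i=\pi_j$ for $i\ge j$. Hence, with $\J_j$ now standing for $\J_j(u_j(z))$,
\[
\Theta_J\circ\Theta_{J+1}\circ\dots\circ\Theta_{J'}(z)=e^{\J_J}e^{\J_{J+1}}\cdots e^{\J_{J'}}z .
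\]
The norms of the $\J_j$ are summable, uniformly in $z$. So these maps converge as $J'\to\infty$, uniformly on bounded sets. The limit $\Theta$ preserves $P$ and is holomorphic on $\B_{3\varepsilon}$. It satisfies
\begin{equation}\label{eq:near}
\|\Theta(z)-z\|_s\le c\,2^{-J}\|z\|_s\qquad(z\in E),
\end{equation}
with $c$ independent of $J$.

With $Y_j=e^{\J_j}-I$, the infinite product equals
\[
I+\sum_j\J_j+\sum_j(Y_j-\J_j)+\sum_{i<j}e^{\J_J}\cdots e^{\J_{i-1}}Y_iY_j .
\]
Here $\|Y_j-\J_j\|\lesssim4^{-j}$, and each $Y_j$ raises the index by $4/5$ with norm $O(2^{-j/5})$. Therefore
\begin{equation}\label{eq:Theta}
\Bigl\|\Theta(z)-z-\sum_{j\ge J}\J_jz\Bigr\|_{s+8/5}\lesssim\|z\|_s .
\end{equation}

Now fix $J$ large. By \eqref{eq:near} and Cauchy's estimate, $\|D\Theta-I\|\le1/2$ on $\B_{2\varepsilon}$. Also by \eqref{eq:near}, the set $V$ of real $z\in E$ with $\Theta(z)\in\B_\varepsilon$ contains $z_0$ and lies in $\B_{2\varepsilon}$. So $V$ is open, $\Theta$ is a diffeomorphism of $V$ onto an open set $W$, and $\Theta^{-1}(W)=V$. It follows that
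\begin{equation}\label{eq:VW}
\Theta_*(P|_V)=P|_W .
\end{equation}

\emph{Step 3: the remainder lies in the Cameron--Martin space.} Let $z\in\B_{3\varepsilon}$, $u=U(z)$, $u_j=u_j(z)$ and $x=Lu$. Write $\equiv$ for equality up to a term that is bounded in $\X^{s+8/5}$, uniformly in $z$. By \eqref{eq:lip},
\begin{equation}\label{eq:uj}
\sup_t|u_j(t)-u(t)|_{s-1}+|\pi_jx-Lu_j|_{s-1}\lesssim2^{-j}.
\end{equation}

The operator $\I$ raises the index by any $b<2$, and $S(t_p)$ is smoothing. So \eqref{eq:mild} and Lemma \ref{lem:T}(iv) give $x\equiv Lz+\sum_jK_j(u)u$. Next,
\[
u-z=\I F(u)+S(\cdot)(X_0-z(0)).
\]
The first term is bounded in $E^{s+4/5}$, and $\sum_jK_j(u)$ gains another $4/5$. The image of the second term under $K_j(u)$ is $O(2^je^{-c4^jt_1})$ in $\X$. Hence $x\equiv Lz+\sum_jK_j(u)z$. By \eqref{eq:K}, \eqref{eq:uj} and (S),
\begin{equation}\label{eq:x}
x\equiv Lz+\sum_{j\ge J}K_j(u_j)z .
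\end{equation}
In particular $x-Lz$ is bounded in $\X^{s+4/5}$. Using this, then \eqref{eq:M} with \eqref{eq:uj}, and then Lemma \ref{lem:key}, we get
\[
\mu(x)\equiv\sum_j\M_j(\pi_jx)Lz\equiv\sum_{j\ge J}\M_j(Lu_j)Lz\equiv\sum_{j\ge J}B_j^\flat(u_j)Lz .
\]
Subtract this from \eqref{eq:x} and apply \eqref{eq:LJ} and \eqref{eq:Theta}:
\[
\zeta(x)\equiv Lz+\sum_{j\ge J}L\J_jz\equiv L\Theta(z).
\]
By \eqref{eq:sob}, the map $r_0=\zeta\circ LU-L\Theta$ is thus bounded from $\B_{3\varepsilon}$ into $\K$. Its coordinates are holomorphic. So it is holomorphic, and in particular $C^1$, as a map into $\K$.

\emph{Step 4: conclusion.} On $W$ put
\[
\Xi=\zeta\circ LU\circ\Theta^{-1}=L+r_0\circ\Theta^{-1}.
\]
Its derivative is onto, by \eqref{eq:Dzeta} and Lemma \ref{lem:U}(iii). By Lemma \ref{lem:subm} and \eqref{eq:VW}, the image of $P|_V$ under $\zeta\circ LU$ is equivalent to the restriction of $\nu$ to $\zeta(LU(V))$. Countably many sets $V$ cover $\mathcal O$, and $LU(\mathcal O)=\X$. Hence $\zeta_*Q_\alpha\sim\nu|_{\zeta(\X)}$. Applying $\zeta^{-1}$ gives $Q_\alpha\sim\tilde\nu|_\X$. \qed

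\section{Estimation of the drift parameter}\label{sec:est}

\subsection{Consistency and asymptotic normality}

In our notation, the weighted MCE of \cite{K19} is
\[
\alpha_N^*=Y_N^{-\frac1{2H}},\qquad Y_N=\frac1{nN\,H\Gamma(2H)}\sum_{k=1}^N\theta_k^{\gamma+2H}\sum_{p=1}^n\langle X(t_p),e_k\rangle^2 .
\]

\begin{Theorem}\label{thm:AN}
For every $H\in(0,1)$, $n\ge1$ and $\alpha>0$, the estimator $\alpha_N^*$ is \textbf{strongly consistent} and \textbf{asymptotically normal} in space. That is, under $Q_\alpha$,
\[
\alpha_N^*\to\alpha\ \text{ a.s.},\qquad\sqrt N(\alpha_N^*-\alpha)\to\mathcal N\Bigl(0,\frac{\alpha^2}{2nH^2}\Bigr)\ \text{ in distribution}.
\]
\end{Theorem}

\begin{proof}
Put $\vartheta=\ln\alpha$ and
\[
\hat x_k=c_H^{-1/2}\theta_k^{\kappa/2}x_k,\qquad\hat\mu_k=c_H^{-1/2}\theta_k^{\kappa/2}\mu_k,\qquad V_k=e^{-2H\vartheta}G_k .
\]
Under $\tilde\nu$, the innovations $\varepsilon_k=\hat x_k-\hat\mu_k$ are independent with laws $\mathcal N(0,V_k)$.

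The parameter enters $\mu$ only through the factors $\alpha^{-1}$, $G$ and $G^{-1}$ in \eqref{eq:D}. By Lemma \ref{lem:rho}, their first two $\vartheta$-derivatives are bounded. So for $x\in\X$, the vectors $\partial_\vartheta^i\mu(x)$, $i\le2$, are bounded in $\X^{s+9/10}$, locally uniformly in $\vartheta$. Now $\kappa-s-\frac9{10}<\frac d2-\frac45$ and $\frac2d(\frac d2-\frac45)\le\frac7{15}$. Hence
\begin{equation}\label{eq:small}
\sum_{k\le N}|\partial_\vartheta^i\hat\mu_k|^2=O(N^{7/15}),\qquad i=0,1,2,\quad x\in\X,
\end{equation}
locally uniformly in $\vartheta$.

By \eqref{eq:small}, the $\tilde\nu$-martingale $\sum_kk^{-1/2}\hat\mu_k^\top\varepsilon_k$ has finite predictable variation on $\X$, so it converges almost surely there. Kronecker's lemma gives $\sum_{k\le N}\hat\mu_k^\top\varepsilon_k=o(\sqrt N)$. Therefore
\begin{equation}\label{eq:Y}
nNY_N=\sum_{k\le N}|\hat x_k|^2=\sum_{k\le N}|\varepsilon_k|^2+o(\sqrt N)\qquad\tilde\nu\text{-a.s. on }\X .
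\end{equation}

The independent variables $|\varepsilon_k|^2$ have mean $n\alpha^{-2H}$, variances tending to $2n\alpha^{-4H}$, and bounded moments of every order. So they obey the strong law and the central limit theorem under $\tilde\nu$. Both statements pass to $Q_\alpha$, since $Q_\alpha\ll\tilde\nu$ by Theorem \ref{thm:law}. For the central limit theorem this is R\'enyi's mixing argument: approximate the density in $L^1$ by a function of finitely many $\varepsilon_k$, and note that finitely many terms do not affect the limit. The delta method completes the proof.
\end{proof}

\subsection{Efficiency}

We keep the parameter $\vartheta=\ln\alpha$, index the laws by it, and put $\vartheta_N^*=\ln\alpha_N^*$. The nonlinearity and the initial condition are fixed, and competing estimators may use them.

\begin{Theorem}\label{thm:eff}
Let $H\in(0,1)$ and $n\ge1$. Let $\vartheta$ have a prior law with a continuous density $g$, and let $\eta\sim\mathcal N(0,1/(2nH^2))$.

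\textup{(i)} The posterior law of $\sqrt N(\vartheta-\vartheta_N^*)$ given $x_1,\dots,x_N$ converges to the law of $\eta$ in total variation, in probability.

\textup{(ii)} The weighted MCE is \textbf{asymptotically efficient}. Let $w\ge0$ be even and nondecreasing on $[0,\infty)$. For all estimators $\hat\vartheta_N=\hat\vartheta_N(x_1,\dots,x_N)$,
\[
\liminf_{N\to\infty}\int\E_{Q_\vartheta}w\bigl(\sqrt N(\hat\vartheta_N-\vartheta)\bigr)\,g(\vartheta)\,d\vartheta\ \ge\ \E w(\eta).
\]
The same bound holds for the maximal risk over any open interval. If $w$ is bounded, the risk of $\vartheta_N^*$ converges to $\E w(\eta)$ at every $\vartheta$, and so does its integral against $g$.
\end{Theorem}

\begin{proof}
\emph{The reference likelihood.} Up to a constant, the log-likelihood of $x_1,\dots,x_N$ under $\tilde\nu_\vartheta$ is
\[
l_N(\vartheta)=-\frac12\sum_{k\le N}\Bigl(\ln\det V_k+(\hat x_k-\hat\mu_k)^\top V_k^{-1}(\hat x_k-\hat\mu_k)\Bigr).
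\]
By Lemma \ref{lem:rho}, $V_k\to e^{-2H\vartheta}I$ together with two derivatives, locally uniformly in $\vartheta$. At the true parameter, with a dot for $\partial_\vartheta$,
\[
l_N'(\vartheta)=\frac12\sum_{k\le N}\Bigl(\varepsilon_k^\top V_k^{-1}\dot V_kV_k^{-1}\varepsilon_k-\operatorname{tr}V_k^{-1}\dot V_k\Bigr)+\sum_{k\le N}(\partial_\vartheta\hat\mu_k)^\top V_k^{-1}\varepsilon_k .
\]
The last sum is $o(\sqrt N)$ almost surely on $\X$, by \eqref{eq:small} and the martingale argument above. The terms of the first sum are independent and centered, and $V_k^{-1}\dot V_kV_k^{-1}\to-2He^{2H\vartheta}I$. With \eqref{eq:Y} we get, in $Q_\vartheta$-probability,
\[
l_N'(\vartheta)=-HnN(e^{2H\vartheta}Y_N-1)+o(\sqrt N)=2nH^2N(\vartheta_N^*-\vartheta)+o(\sqrt N).
\]
By \eqref{eq:small} and the Cauchy--Schwarz inequality, $N^{-1}l_N''(\vartheta')=-2nH^2e^{2H\vartheta'}Y_N+o(1)$ almost surely, locally uniformly in $\vartheta'$. Taylor's formula now gives, in $Q_\vartheta$-probability and uniformly for bounded $h$,
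\begin{equation}\label{eq:LAN}
l_N(\vartheta_N^*+h/\sqrt N)-l_N(\vartheta_N^*)\to-nH^2h^2 .
\end{equation}

\emph{Merging of the posteriors.} This step follows the idea of Blackwell and Dubins \cite{BD}. Let
\[
\mathbf Q=g(\vartheta)\,d\vartheta\,Q_\vartheta(dx),\qquad\mathbf P=g(\vartheta)\,d\vartheta\,\tilde\nu_\vartheta(dx).
\]
Let $\mathsf q_N$ and $\mathsf p_N$ be the corresponding posterior laws of $h=\sqrt N(\vartheta-\vartheta_N^*)$ given $\mathcal F_N=\sigma(x_1,\dots,x_N)$.

By Theorem \ref{thm:law}, $\mathbf Q$ has a density $\varphi$ with respect to $\mathbf P$, and $\varphi=0$ off $\X$. On $\X$ we have $\vartheta=\lim\vartheta_N^*$, $\mathbf P$-almost surely, by \eqref{eq:Y}. So $\varphi$ is almost surely a function of $x$ alone. Hence $\varphi_N=\E_{\mathbf P}[\varphi\mid\mathcal F_N]\to\varphi$ in $L^1(\mathbf P)$. The measure $\varphi_N\mathbf P$ agrees with $\mathbf Q$ on $\mathcal F_N$ and has posterior $\mathsf p_N$. Therefore
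\[
\E_{\mathbf Q}\,d_{TV}(\mathsf q_N,\mathsf p_N)\le d_{TV}(\mathbf Q,\varphi_N\mathbf P)\to0 .
\]

\emph{Conclusion.} By Theorem \ref{thm:AN},
\[
\E_{\mathbf Q}\,\mathsf q_N(|h|>R)=\mathbf Q\bigl(\sqrt N|\vartheta-\vartheta_N^*|>R\bigr)\to\mathbb P(|\eta|>R).
\]
So both posteriors give small mass to $\{|h|>R\}$ when $R$ is large. The density of $\mathsf p_N$ is proportional to $ge^{l_N}$ evaluated at $\vartheta_N^*+h/\sqrt N$. We have $g(\vartheta)>0$ almost surely, and $g$ is continuous. By \eqref{eq:LAN}, $\mathsf p_N$ conditioned on $[-R,R]$ therefore converges in total variation to the law of $\eta$ conditioned on $[-R,R]$. Letting $R\to\infty$ proves (i).

For bounded $w$, the lower bound follows from (i) and Anderson's inequality $\E w(c-\eta)\ge\E w(\eta)$, $c\in\R$. Monotone convergence extends it to unbounded $w$. For the maximal risk, take $g$ supported in the interval. The last assertion follows from Theorem \ref{thm:AN} and dominated convergence.
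\end{proof}

\begin{Remark}
The proofs do not change if $f$ and $X_0$ depend measurably on $\alpha$, since $\tilde\nu$ does not involve them. Adding $\alpha v$ to $f$ thus covers the operator $\alpha\Delta$ in case (a).
\end{Remark}

\section{Identification of the nonlinearity}\label{sec:ident}

The \emph{transport symbol} of $F$ is the matrix
\[
\mathfrak a_F(y,v,\omega)=\Pi(\omega)\sum_i\omega_ia_i(y,v)\,\Pi(\omega),\qquad y\in\mathbb T^d,\ v\in\R^m,\ |\omega|=1 .
\]

\begin{Theorem}\label{thm:dich}
Consider two equations of the form \eqref{eq:spde} with the same $H$ and $\gamma$, and with data $(\alpha,F,X_0)$ and $(\alpha',F',X_0')$. The laws $Q_{\alpha,F}$ and $Q_{\alpha',F'}$ are \textbf{mutually singular} if $\alpha\ne\alpha'$, or if
\begin{equation}\label{eq:sing}
d=3,\qquad n\ge2,\qquad H\ge\tfrac78,\qquad\text{and }\ \mathfrak a_F-\mathfrak a_{F'}\text{ depends on }v .
\end{equation}
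In all other cases they are \textbf{equivalent}.
\end{Theorem}

\begin{proof}
If $\alpha\ne\alpha'$, singularity follows from the consistency of $\alpha_N^*$. Let $\alpha=\alpha'$. Primes denote objects built from $F'$, and bars denote objects built from $F-F'$. By linearity, $\mu(x)-\mu'(x)=\bar\M(x)x$.

\emph{Step 1: reduction to a series.} Put
\[
I_N=\sum_{k\le N}(\mu_k-\mu_k')^\top\Sigma_k^{-1}(\mu_k-\mu_k'),\qquad I_\infty=|\bar\M(x)x|_\K^2\in[0,\infty].
\]
On $\mathcal F_N$ the likelihood ratio is $d\tilde\nu'/d\tilde\nu=\exp(M_N-I_N/2)$, where $M_N$ is a $\tilde\nu$-martingale with predictable variation $I_N$. Almost surely, $M_N$ converges on $\{I_\infty<\infty\}$ and $M_N=o(I_N)$ on $\{I_\infty=\infty\}$. So the limit of the ratio is positive on the first set and zero on the second. This limit is the density of the absolutely continuous part of $\tilde\nu'$ (this is the criterion of Kabanov, Liptser and Shiryaev, \cite[Chapter VII, \S6]{Sh}).

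By Theorem \ref{thm:law} and the symmetry between $F$ and $F'$, it suffices to show the following: $\tilde\nu$-almost surely on $\X$, $I_\infty=\infty$ if \eqref{eq:sing} holds, and $I_\infty<\infty$ otherwise.

\emph{Step 2: reduction to a Hilbert--Schmidt norm.} Write $x=\zeta+\mu(x)$ with $\zeta=\zeta(x)$. For $x\in\X$, \eqref{eq:M} and (S) give $\bar\M(x)\mu(x)\in\X^{s+8/5}\subset\K$. So $I_\infty<\infty$ if and only if $\bar\M(x)\zeta\in\K$.

Let $\Delta_j$ be the projection onto $2^j\le|\xi|<2^{j+1}$. Let $\mathcal G_j$ be generated by the coordinates of $x$, or equivalently of $\zeta$, with $|\xi|<2^{j-2}$. Only the terms $\bar\M_i$ with $i\le j+2$ contribute to $\Delta_j\bar\M(x)$. Hence this operator is $\mathcal G_j$-measurable and involves only inputs with $2^{j-1}<|\xi|<2^{j+2}$.

It follows that $g_j=\Delta_j\bar\M(x)\zeta$ is $\mathcal G_{j+4}$-measurable and, under $\tilde\nu$, centered Gaussian given $\mathcal G_j$. Its conditional second moment in $\K$ is comparable to $\|\Delta_j\bar\M(x)\|_{HS}^2$, where the Hilbert--Schmidt norm is taken on $\V^n$. By the Paley--Zygmund inequality,
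\[
\E\bigl[1\wedge|g_j|_\K^2\bigm|\mathcal G_j\bigr]\asymp1\wedge\|\Delta_j\bar\M(x)\|_{HS}^2 .
\]
Apply L\'evy's conditional Borel--Cantelli lemma along each residue class of $j$ modulo $4$. We find that, almost surely on $\X$, $I_\infty<\infty$ if and only if $\bar\M(x)$ is Hilbert--Schmidt.

\emph{Step 3: computation of the norm.} Fix $x\in\X$. An operator that lives on $\A_j$ and is $O_S(4^{-j})$ has Hilbert--Schmidt norm $O(2^{j(d/2-2)})$, which is summable in $j$. Put $D=\sum_j\bar D_j(x)$. By this remark and Lemma \ref{lem:T}(i)--(iii), the operators
\[
\bar\M(x)G-D^<,\qquad D-D^\top,\qquad D^=
\]
are Hilbert--Schmidt. So $\bar\M(x)$ is Hilbert--Schmidt if and only if $D$ is.

Let $b_i=\bar a_i(\cdot,x^p)-\bar a_i(\cdot,x^q)$, and let $\theta(\xi)$ be the symbol of $\Lambda^2$. The Fourier entry of $D_{pq}$ from frequency $\xi\ne0$ to $\xi+\xi'$ is
\[
\psi(\xi,\xi')\,\Pi(\xi+\xi')\sum_i\mathrm i\,\xi_i\hat b_i(\xi')\,\Pi(\xi)\,\frac{\rho(\alpha\theta(\xi)(t_p-t_q))}{\alpha\theta(\xi)} .
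\]
Here $\psi=\sum_j\chi_j(\xi)1_{\{|\xi'|<2^{j-4}\}}\in[0,1]$ equals $1$ when $|\xi|\ge2$ and $|\xi'|<|\xi|/32$. Thus
\[
|\psi(\xi,\xi')\Pi(\xi+\xi')-\Pi(\xi)|\lesssim(1+|\xi'|)/|\xi| .
\]
Since $\sum_{\xi\ne0}|\xi|^{-4}<\infty$, replacing $\psi\,\Pi(\xi+\xi')$ by $\Pi(\xi)$ changes the entries by a square summable array. By Parseval's identity, $D$ is Hilbert--Schmidt if and only if
\begin{equation}\label{eq:series}
\sum_{p\ne q}\sum_{\xi\ne0}|\xi|^{-2}\rho\bigl(\alpha\theta(\xi)(t_p-t_q)\bigr)^2\,\phi_{pq}(\xi/|\xi|)<\infty,
\end{equation}
where, with $\bar{\mathfrak a}=\mathfrak a_F-\mathfrak a_{F'}$,
\[
\phi_{pq}(\omega)=\int_{\mathbb T^d}\bigl|\bar{\mathfrak a}(y,x^p(y),\omega)-\bar{\mathfrak a}(y,x^q(y),\omega)\bigr|^2dy .
\]
The series vanishes if $n=1$ or if $\bar{\mathfrak a}$ does not depend on $v$. Its terms are $O(|\xi|^{8H-10})$, so it converges if $10-8H>d$. This covers $d\le2$, and $d=3$ with $H<7/8$. Hence \eqref{eq:series} holds whenever \eqref{eq:sing} fails.

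\emph{Step 4: divergence.} Assume \eqref{eq:sing}. By Lemma \ref{lem:rho}, the coefficient of $\phi_{12}$ in \eqref{eq:series} is at least $c|\xi|^{-3}$ for large $|\xi|$. The function $\phi_{12}$ is continuous, so the series diverges unless $\phi_{12}\equiv0$.

Choose $(y,\omega)$ for which the polynomial $v\mapsto\bar{\mathfrak a}(y,v,\omega)$ is not constant. If $\phi_{12}\equiv0$, then $(x^1(y),x^2(y))$ lies in a fixed proper algebraic subset of $\R^{2m}$, which is Lebesgue null.

Evaluation at $y$ maps $\V^s$ onto $\R^m$. By Lemma \ref{lem:U}(iii), the $C^1$ map $z\mapsto(U(z)(t_1,y),U(z)(t_2,y))$ therefore has a surjective derivative everywhere on $\mathcal O$. Since $\CM$ is dense, this derivative is locally invertible on a fixed $2m$-dimensional subspace of $\CM$. The conditional laws of $P$ along that subspace have Lebesgue densities. Hence $(x^1(y),x^2(y))$ has a density under $Q_{\alpha,F}$. So $\phi_{12}\not\equiv0$ holds $Q_{\alpha,F}$-almost surely, that is, $\tilde\nu$-almost surely on $\X$.
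\end{proof}

\begin{Example}
Consider the Navier--Stokes system of Example \ref{ex:NS} with $\beta\ne0$. Note that $Q_{\alpha,0}\sim\nu$ by Theorem \ref{thm:law}.

If $d=2$, or $n=1$, or $H<7/8$, the law of the snapshots is equivalent to the Gaussian law $\nu$. Then $\beta$ has no consistent estimator.

If $d=3$, $n\ge2$ and $H\ge7/8$, each snapshot alone is still equivalent to a Gaussian one, but the joint law is singular with respect to $\nu$. Write $\mu=\beta\mu^{(1)}$ and, for known $\alpha$, put
\[
\hat\beta_N=\frac{\sum_{k\le N}(\mu_k^{(1)})^\top\Sigma_k^{-1}x_k}{\sum_{k\le N}(\mu_k^{(1)})^\top\Sigma_k^{-1}\mu_k^{(1)}} .
\]
Under $\tilde\nu$, the error $\hat\beta_N-\beta$ is a martingale divided by its predictable variation. This variation diverges almost surely on $\X$, by the proof above applied to $\beta$ and $\beta-1$. So $\hat\beta_N\to\beta$, $Q_\alpha$-almost surely. Since $\alpha=\lim\alpha_N^*$, two snapshots determine both $\alpha$ and $\beta$.
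\end{Example}

\begin{Remark}\label{rem:d4}
The results fail for $d\ge4$, already for $F(v)=-v$ and $X_0=0$ in case (a). The coordinates are then independent and Gaussian. Each component of $\hat x_k$ has variance $(\alpha+\theta_k^{-1})^{-2H}$, up to an exponentially small term. So $Y_N$ has a bias of order $N^{-2/d}$, which is not $o(N^{-1/2})$. Also $\sum_k\theta_k^{-2}=\infty$, so by Kakutani's theorem even one snapshot is singular with respect to its law for $F=0$.
\end{Remark}

\section{Comparison to other results}\label{sec:comp}

\subsection{Estimators for linear equations}
The variance $\alpha^2/(2nH^2)$ is the one found in \cite{K19} for $F=0$. Efficiency from finitely many times was known for the maximum likelihood estimator in linear equations with $H=1/2$ \cite{PR}. By Theorems \ref{thm:AN} and \ref{thm:eff}, a nonlinearity of the form (A1) neither adds nor removes information about $\alpha$ to leading order. This remains true in the regime \eqref{eq:sing}, where the nonlinearity changes the null sets of the law.

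\subsection{Estimators for semilinear equations}
The works \cite{CGH,PS,ACP,CKP} treat Wiener noise. They split the solution into its linear part and a smoother remainder. For a transport nonlinearity the remainder gains one derivative. In our setting this bounds the change in $Y_N$ only by about $N^{-1/d}$, which is too large for a central limit theorem when $d\ge2$. Such a splitting also gives no lower bound on the risk. For fluid equations with fractional transport noise, estimation of $H$ from variations in time is studied in \cite{BCL}.

\subsection{Equivalence with Gaussian measures}
For Wiener noise, equivalence of fixed-time laws was obtained by the time-shifted Girsanov method in \cite{MS,MRS,CHT}, and singularity in \cite{HKN}. For the two-dimensional Navier--Stokes system with $H=1/2$, Theorem \ref{thm:law} is essentially contained in \cite{CHT}, which also allows rougher noise and weaker dissipation. The contribution here is the treatment of noise with memory, for which the joint law of the snapshots need not be equivalent to the Gaussian law of the linear equation. A Hilbert--Schmidt criterion for deterministic linear transport flows appears in \cite{dSL}. Measure-preserving random rotations of Wiener space go back to \cite{UZ}. Normal forms were combined with Ramer's theorem for dispersive equations in \cite{OT}.

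\appendix

\section{Proofs from Sections \ref{sec:setting} and \ref{sec:law}}

\textbf{Proof of Lemma \ref{lem:rho}.}
The stationary solution is $z(t)=\int_0^\infty e^{-r}(\beta^H(t)-\beta^H(t-r))\,dr$. The covariance of the fBm gives
\[
2c_H\rho(t)=g(t)-|t|^{2H},\qquad g(t)=\frac12\int_\R e^{-|r|}|t+r|^{2H}dr .
\]
The function $g$ is even and $C^2$, with $g''=g-|t|^{2H}$. This gives $1-\rho(t)\lesssim|t|^{2H}$, the smoothness on $(0,\infty)$, and the boundedness of $t\rho'(t)$ near $0$. The H\"older bound follows from $|\rho(t)-\rho(t')|^2\le2(1-\rho(t-t'))$.

For large $t$, a Taylor expansion on $|r|\le t/2$ gives
\[
g(t)=t^{2H}+(t^{2H})''+O(t^{2H-4}),\qquad g'(t)=(t^{2H})'+O(t^{2H-3}).
\]
These yield the claims on $\rho$ and $\rho'$. Finally, $2c_H\rho''=g-t^{2H}-(t^{2H})''=O(t^{2H-4})$. \qed

\medskip
\textbf{Proof of Lemma \ref{lem:U}.}
(i) For $\sigma<\kappa-d/2$ and $0<h\le H$, \eqref{eq:cov} and Lemma \ref{lem:rho} give
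\[
\E|Z(t)-Z(t')|_{\sigma-2h}^2\lesssim|t-t'|^{2h}.
\]
Apply Kolmogorov's criterion with $h$ close to $0$ and with $h$ slightly above $H/2$. It shows that $\|Z\|_\sigma<\infty$ almost surely for some $\sigma>s$, and that each coordinate is H\"older of order above $H/2$. Hence $Z\in E$.

The $k$-th coordinate has spectral density proportional to $|\tau|^{1-2H}/(\alpha^2\theta_k^2+\tau^2)$. The reciprocal of this function is locally integrable and grows polynomially. So the Cameron--Martin space of the coordinate contains $C^\infty[0,T]$, and $\CM$ is dense in $E$.

(ii) We use the standard bounds
\[
|S(t)v|_{\sigma+b}\lesssim t^{-b/2}|v|_\sigma\quad(b\ge0),\qquad|(S(t)-I)v|_{\sigma-H}\lesssim t^{H/2}|v|_\sigma .
\]
They show that $S(\cdot):\V^s\to E$ is bounded, and that $\I:C([0,T];\V^\sigma)\to E^{\sigma+b}$ is bounded for $b<2$. The map $F:\V^s\to\V^{s-1}$ is a continuous polynomial. So every solution lies in $E$, and $\Psi(u)=u-\I F(u)$ is a continuous polynomial on $E$. It is injective by the singular Gronwall inequality.

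The operator $\I\,DF(u)$ is a Volterra operator on $C([0,T];\V^s)$ with kernel $O((t-r)^{-1/2})$, and it takes values in $E$. Hence $D\Psi(u)$ is invertible on $E$. We have
\[
U(z)=\Psi^{-1}\bigl(z+S(\cdot)(X_0-z(0))\bigr),
\]
so the holomorphic inverse function theorem gives all claims except \eqref{eq:lip}.

For \eqref{eq:lip}, write
\[
a_i(v)\partial_iv-a_i(v')\partial_iv'=a_i(v)\partial_i(v-v')+(a_i(v)-a_i(v'))\partial_iv' .
\]
A function of Sobolev order $s$ is a multiplier on the space of order $s-2$, since $s>d/2$ and $|s-2|\le s$. So $|F(v)-F(v')|_{s-2}\lesssim|v-v'|_{s-1}$ on bounded subsets of $\V^s$. The singular Gronwall inequality gives \eqref{eq:lip}.

(iii) Given $x\in\X$, choose $u\in E$ with $u(0)=X_0$ and $Lu=x$, by smooth interpolation in time. Then $z=\Psi(u)$ has $z(0)=X_0$, so $U(z)=u$.

Now let $z\in\mathcal O$ and $x\in\X$. Choose $h\in E$ with $h(0)=0$ and $Lh=x$. The path $h'=D\Psi(U(z))h$ vanishes at $0$, so $DU(z)h'=h$. \qed

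\medskip
\textbf{Proof of Lemma \ref{lem:T}.}
Let $b_i=\pi_ja_i(\cdot,v)$. These matrices are symmetric, so the Fourier entries $(\xi,\xi')$ of $T_j(v)$ and $T_j(v)^\top$ are, respectively,
\[
\Pi(\xi)\sum_i\hat b_i(\xi-\xi')\,\mathrm i\xi_i'\chi_j(\xi')\,\Pi(\xi'),\qquad-\Pi(\xi)\sum_i\hat b_i(\xi-\xi')\,\mathrm i\xi_i\chi_j(\xi)\,\Pi(\xi').
\]
Part (i) follows from \eqref{eq:sob} and the algebra property. For (ii), note that the functions $\xi_i\chi_j(\xi)$ are Lipschitz, uniformly in $j$. For (iii), note that on $\A_j$
\[
|g(\theta(\xi))-g(\theta(\xi'))|\lesssim2^{-j}|\xi-\xi'|\sup_{\theta\asymp4^j}|\theta g'(\theta)| .
\]
In both cases the factor $|\xi-\xi'|$ is absorbed by the first bound in \eqref{eq:sob}.

For (iv), the term $\Pi f(\cdot,v)$ is bounded in $\V^s$. Write $a_i$ for $a_i(\cdot,v)$. The Fourier coefficient at $\xi$ of the remaining terms is bounded by a constant times
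\[
\sum_i\sum_{\xi':\,|\xi'|\le32(1+|\xi-\xi'|)}|\hat a_i(\xi-\xi')|\,|\xi'|\,|\hat v(\xi')| .
\]
In this sum $1+|\xi|\lesssim1+|\xi-\xi'|$. By Young's inequality, the norm of order $s$ is at most a constant times $\sum_i|a_i|_s\sum_{\xi'}|\xi'||\hat v(\xi')|$. This is bounded by \eqref{eq:sob}. \qed

\end{document}
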